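# THE COST IN RANDOM BITS OF EXACT SUPPORT RECOVERY VIA ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Matching Pursuit (OMP) can find the support of an $m$-sparse signal in dimension $d$, without one wrong selection, from $\mathrm O(m\ln d)$ random measurements. The guarantees for a fixed matrix call for about $m^2$. This article determines the number of measurements required when the matrix is chosen with $b$ random bits and the failure probability is $\delta$. For $d\ge m^2$ and $\delta\le 1/6$, with ties counted as failures, the answer is
$$\min\Bigl\{m^2,\ \ m\ln(1/\delta)+\frac{m^2}{\delta\,2^b}\Bigr\}$$
up to logarithmic factors. The lower bound holds for every ensemble with unit-norm columns when all signals on a fixed support must be identified. It holds for every well-conditioned ensemble when one fixed signal must be identified. In particular, about $\log_2(m/\delta)$ random bits are necessary and sufficient to match the Gaussian measurement count, when that count is well below $m^2$. The matching ensembles come from an existence argument. We also give explicit ensembles with somewhat weaker parameters.

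## 1. Introduction

Suppose that $s\in\mathbb R^d$ has at most $m$ nonzero entries and that we observe $v=\Phi s$, where $\Phi$ is an $N\times d$ matrix with columns $\varphi_1,\dots,\varphi_d$. Orthogonal Matching Pursuit looks for the support of $s$ one index at a time. Tropp and Gilbert proved that a random matrix keeps the algorithm from making any mistake [TG07, Thm. 6].

**Theorem 1** (Tropp–Gilbert). *Let $\delta\in(0,1)$ and $N\ge \mathrm Km\ln(d/\delta)$, where $\mathrm K$ is a universal constant. Draw $\Phi$ with independent Gaussian or Bernoulli entries. For each fixed $m$-sparse signal, OMP recovers the signal in at most $m$ iterations with probability at least $1-\delta$.*

The Bernoulli matrix consumes $Nd$ random bits. At the other extreme, a single incoherent matrix works for every signal, but it has on the order of $m^2$ rows or more [Tro04]. Section 6.3 of [TG07] treats randomness as a resource and finds the cost of Theorem 1 excessive. That discussion leads to two questions.

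1. How many random bits does it take to move from $m^2$ measurements down to about $m$?
2. Can a better ensemble make failure exponentially unlikely in $N$, as it is for Basis Pursuit [CT05]?

We answer both questions at once. A *$b$-bit ensemble* is a list of $2^b$ real $N\times d$ matrices, repetitions allowed, from which $\Phi$ is drawn uniformly. The value $b=\infty$ stands for an arbitrary distribution. We charge nothing for designing or storing the list, so our lower bounds apply to every method of generating matrices.

We say that OMP *identifies* a signal $s$ with $n$ nonzero entries if its first $n$ iterations select exactly the support of $s$, however ties are broken. We say that $\Phi$ *serves* an index set $\Omega$ if OMP identifies every signal whose support is contained in $\Omega$.

The standing assumptions in the next two theorems are
$$m\ge2,\qquad d\ge m^2,\qquad 0<\delta\le 1/6,\qquad b\in\{0,1,2,\dots\}\cup\{\infty\}.\tag{1.1}$$
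The quantity that governs the problem is
$$\mathcal N\ \overset{\rm def}{=}\ \min\Bigl\{m^2,\ \ m\ln(1/\delta)+\frac{m^2}{\delta\,2^b}\Bigr\}.$$
Upright letters $\mathrm c,\mathrm C$ denote positive universal constants whose values may change.

**Theorem 2** (Fixed Support). *Assume (1.1). Let $N_{\rm supp}$ be the least $N$ for which some $b$-bit ensemble with unit-norm columns serves each fixed set of $m$ indices with probability at least $1-\delta$. Then*
$$\mathcal N/3000\ \le\ N_{\rm supp}\ \le\ \mathrm C\,\mathcal N\ln d .$$
*If also $\mathrm e^{-m}\le\delta\le1/d$ and $2^b\ge m/\delta$, then $N_{\rm supp}$ is within a constant factor of $m\ln(d/\delta)$.*

Theorem 1 promises less than this: it concerns one signal, rather than a coordinate subspace. The same law governs the weaker promise, provided that the least-squares step is well conditioned. Write $\Phi_S$ for the submatrix of columns listed in $S$.

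**Theorem 3** (Fixed Signal). *Assume (1.1), and fix $\alpha\in(0,0.8]$. Let $N_{\rm sig}$ be the least $N$ for which some $b$-bit ensemble has the following property. For each fixed nonzero $m$-sparse signal $s$, with probability at least $1-\delta$, OMP identifies $s$ and*
$$\sigma_{\min}(\Phi_{\operatorname{supp}s})\ \ge\ \alpha\,\max\nolimits_j\|\varphi_j\|_2 .\tag{1.2}$$
*Then*
$$\frac{\mathrm c\,\alpha^8}{\ln^4m}\,\mathcal N\ \le\ N_{\rm sig}\ \le\ \mathrm C\,\mathcal N\ln d .$$

Condition (1.2) is the counterpart of the singular value hypothesis (M3) in [TG07]. The ensembles of Theorem 1 satisfy it with constant $\alpha$ when $\mathrm K$ is large enough. Neither lower bound assumes independence, incoherence or a restricted isometry property.

The theorems answer the first question with an exchange rate. Up to logarithmic factors, the first $\log_2(1/\delta)$ bits buy nothing, and each further bit halves the number of measurements until it reaches $m\ln(1/\delta)$. A seed of $\lceil\log_2(m/\delta)\rceil$ bits already achieves $N=\mathrm O(m\ln(d/\delta))$. Conversely, in the setting of Theorem 2, every ensemble with $N<m^2/3000$ has
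$$b\ \ge\ \log_2\frac{m^2}{\delta N}-12\qquad\text{and}\qquad \delta\ \ge\ \mathrm e^{-3000N/m}.$$
The second inequality answers the second question in the negative. The factor $m\ln(1/\delta)$ in Theorem 1 is a feature of the algorithm, and unlimited randomness does not remove it.

The lower bounds share one idea. Stack several matrices from the ensemble. Some column of the stack is an economical linear combination of the others. When we sample a signal from the coefficients of that combination, its data point toward the absent column in all of the stacked matrices at once. Most of the work lies in showing that correlations among the columns cannot protect OMP from this decoy.

## 2. Orthogonal Matching Pursuit and Exact Identification

Let $[d]=\{1,\dots,d\}$, and let $e_1,\dots,e_d$ be the standard basis. For $S\subset[d]$, write $P_S^\perp$ for the orthogonal projector onto the orthogonal complement of the range of $\Phi_S$.

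**Algorithm 4** (OMP [PRK93, DMA97]).

INPUT: a matrix $\Phi$, a data vector $v$, and a number $n$ of iterations.

OUTPUT: an index set $\Lambda$ and an estimate of the signal.

PROCEDURE:

1. Start with $\Lambda=\emptyset$.
2. Form the residual $r=P_\Lambda^\perp v$, and adjoin to $\Lambda$ an index $j\in[d]$ that maximizes $|\langle\varphi_j,r\rangle|$.
3. After $n$ executions of Step 2, return $\Lambda$ and the least-squares fit of $v$ by the columns in $\Lambda$.

As in the proof of Theorem 1, a tie between a right index and a wrong one counts as a failure.

If OMP identifies $s$, then the columns on the support are linearly independent. Otherwise the residual would vanish early and every index would tie. It follows that the estimate equals $s$, and that $N\ge m$ for each ensemble in Theorems 2 and 3.

The sets that a matrix serves are described by the Exact Recovery Condition [Tro04, Thms. 3.1 and 3.10]. We include the short argument.

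**Proposition 5** (Tropp). *Let $\Omega$ be a proper subset of $[d]$. The matrix $\Phi$ serves $\Omega$ if and only if, for each nonempty $S\subset\Omega$, the matrix $\Phi_S$ has full column rank and*
$$\|\Phi_S^\dagger\varphi_j\|_1<1\qquad\text{for all }j\notin S.\tag{2.1}$$

*Proof.* Assume the conditions, and let $S$ be the support of the signal. A nonzero residual $r$ in the range of $\Phi_S$ satisfies
$$|\langle\varphi_j,r\rangle|=|\langle\Phi_S^\dagger\varphi_j,\Phi_S^{\rm T}r\rangle|<\|\Phi_S^{\rm T}r\|_\infty\qquad (j\notin S).$$
So each iteration adds a new element of $S$. By independence, the residual stays nonzero until $S$ is exhausted.

Conversely, suppose that $\Phi$ serves $\Omega$. We have already noted that $\Phi_S$ has full column rank. Fix $j\notin S$, and let $\varepsilon\in\{\pm1\}^S$ list the signs of $\Phi_S^\dagger\varphi_j$. For the signal with coefficients $(\Phi_S^{\rm T}\Phi_S)^{-1}\varepsilon$, the initial correlations equal $\pm1$ on $S$, and the correlation at $j$ equals $\|\Phi_S^\dagger\varphi_j\|_1$. The first selection cannot lie outside $S$, so (2.1) holds. ∎

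## 3. Measurement Ensembles with Short Seeds

This section proves the upper bounds. The ingredients are standard, and the point is that they meet the lower bounds.

### 3.1. A Sufficient Condition

The next lemma is the cumulative coherence argument of [Tro04], restricted to one set.

**Lemma 6.** *Suppose that $\Phi$ has unit-norm columns and*
$$\sum\nolimits_{k\in\Omega\setminus\{j\}}|\langle\varphi_j,\varphi_k\rangle|\le 1/3\qquad\text{for every }j\in[d].\tag{3.1}$$
*Then $\Phi$ serves $\Omega$, and $\sigma_{\min}(\Phi_S)>0.8$ for each nonempty $S\subset\Omega$.*

*Proof.* The symmetric matrix $\Phi_S^{\rm T}\Phi_S-I$ has absolute column sums at most $1/3$. Hence the eigenvalues of $\Phi_S^{\rm T}\Phi_S$ are at least $2/3$, and its inverse has norm at most $3/2$ on $\ell_1$. For $j\notin S$ we obtain $\|\Phi_S^\dagger\varphi_j\|_1\le\frac32\cdot\frac13$. Apply Proposition 5. ∎

### 3.2. Ensembles That Attain the Tradeoff

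We use the hashing matrices of the Count-Min sketch [CM05]. We thin out their distribution in the manner of Newman's theorem on public coins [New91].

**Theorem 7.** *Let $2\le m<d$, let $\delta\in(0,1/2]$, and let $b$ be finite. There is a $b$-bit ensemble with unit-norm columns and*
$$N\ \le\ \mathrm C\Bigl(m\ln(d/\delta)+\frac{m^2\ln d}{\lfloor\delta2^b\rfloor+1}\Bigr)$$
*for which each set $\Omega$ of $m$ indices satisfies (3.1) with probability at least $1-\delta$.*

*Proof.* Set $L=\lfloor\delta2^b\rfloor+1$ and
$$R=\bigl\lceil 3\ln(d/\delta)+6+3(m/L)\ln d\bigr\rceil .$$
Divide $N=25mR$ rows into $R$ blocks of $25m$ rows. For each column and each block, independently, put the entry $R^{-1/2}$ in one uniformly random row of the block. All other entries are zero.

Fix $\Omega$ and $j$, and condition on $\varphi_j$. Then $R$ times the sum in (3.1) is a binomial variable with mean at most $R/25$. By Chernoff's bound, it exceeds $R/3$ with probability at most $(3\mathrm e/25)^{R/3}\le\mathrm e^{-R/3}$. Therefore (3.1) fails for $\Omega$ with probability at most
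$$\eta\ =\ d\,\mathrm e^{-R/3}\ \le\ \delta\,\mathrm e^{-2}d^{-m/L}.$$

Draw $2^b$ such matrices independently. The probability that at least $L$ of them violate (3.1) for $\Omega$ is at most
$$\binom{2^b}{L}\eta^L\le(\mathrm e\eta/\delta)^L\le \mathrm e^{-L}d^{-m}.$$
There are at most $d^m/m!$ sets $\Omega$. So, except with probability $\mathrm e^{-L}/m!$, each set violates (3.1) for at most $L-1\le\delta2^b$ matrices in the list. Fix such a list. ∎

The choice $b=0$, $\delta=1/2$ gives one matrix with $\mathrm O(m^2\ln d)$ rows that never fails. Use this matrix or the ensemble of Theorem 7, whichever has fewer rows. When $b=\infty$, use a seed of length $\lceil\log_2(m/\delta)\rceil$. Lemma 6 now yields all the upper bounds in Theorems 2 and 3.

### 3.3. Explicit Ensembles

The list in Theorem 7 is valid for all signals once it is chosen, but we do not know how to compute it efficiently. The following construction is explicit.

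**Theorem 8.** *Assume (1.1). Let $Q$ be a power of two with $2\le Q\le m$, and let $t$ be an integer with $2\le t\le m$. There is an ensemble with unit-norm columns, seed length at most $\mathrm C(t\ln Q+\ln\ln d)$, and*
$$N\ \le\ \mathrm C\,t^2\,\frac{m^2}{Q}\,(Q/\delta)^{2/t}\ln^2d$$
*for which each set of $m$ indices satisfies (3.1) with probability at least $1-\delta$. The matrix can be computed from the seed in time polynomial in $N$ and $d$.*

*Proof.* The generators of [NN93, AGHP92] use $\mathrm O(k+\ln(1/\epsilon)+\ln\ln n)$ random bits to produce $n$ bits, any $k$ of which are within distance $\epsilon$ of uniform. Take $n=d\log_2Q$, $k=t\log_2Q$ and $\epsilon=Q^{-t}$. We obtain a random map $g:[d]\to[Q]$ that sends any $t$ distinct indices to a prescribed value with probability at most $2Q^{-t}$.

Put $u=\lceil \mathrm e\,t\,(m/Q)(2Q/\delta)^{1/t}\rceil$, so that $u\ge t$. Count the $t$-element subsets of $\Omega$ on which $g$ is constant. By Markov's inequality, some value of $g$ is taken at least $u$ times on $\Omega$ with probability at most
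$$2Q\cdot Q^{-t}\binom mt\Big/\binom ut\ \le\ 2Q\Bigl(\frac{\mathrm em}{Qu}\Bigr)^t\ \le\ \delta .$$

Let $r=\lceil\log_2d\rceil$, and choose a prime $p\in[3ur,6ur]$. Following [KS64, DeV07], take the normalized indicators of the graphs of $d$ distinct polynomials over $\mathbb F_p$ of degree at most $r$. These are unit vectors $\psi_1,\dots,\psi_d\in\mathbb R^{p^2}$ whose pairwise inner products are at most $r/p\le1/(3u)$.

Define $\varphi_k=e_{g(k)}\otimes\psi_k\in\mathbb R^{Qp^2}$. Outside the exceptional event, each sum in (3.1) has at most $u$ nonzero terms, so it is at most $1/3$. ∎

For fixed $\epsilon>0$ and constant $\delta$, we may take $t\approx2/\epsilon$ and $Q\approx m$. The result is an explicit ensemble with $\mathrm O(m^{1+\epsilon}\ln^2d)$ rows and $\mathrm O(\ln m+\ln\ln d)$ random bits.

### 3.4. Other Ways to Save Randomness

Earlier work on this theme mainly concerns other guarantees.

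- Bandeira, Fickus, Mixon and Moreira [BFMM16] reduce the number of bits needed to generate a restricted isometry. Kümmerle and Mixon [KM26] give recent explicit restricted isometries. For OMP without wrong selections, the sharp sufficient isometry constant is of order $m^{-1/2}$ [DW10, Mo15], which leads back to quadratically many rows.
- Expander graphs give deterministic matrices for $\ell_1$ minimization and for combinatorial decoders [BGI+08, CI17].

## 4. The Lower Bound for a Fixed Support

This section completes the proof of Theorem 2. Sections 4.2 and 4.3 will also be used for Theorem 3.

### 4.1. Comparison with Prior Work

The published negative results that we know concern particular random matrices. Donoho [Don06] and Rauhut [Rau08] show that OMP makes a wrong selection on some signal when the matrix has random spherical columns or independent random frequencies and too few rows. Those signals are chosen after the matrix is drawn. For a fixed signal and Gaussian measurements, [FR12, WZY20] sharpen Theorem 1. None of these results limits what a specially designed ensemble can do.

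A guarantee for an entire coordinate subspace is singled out in [TG07, Sec. 6.4]. It is stated there for random frequencies, a case that should be compared with [Rau08]. We borrow only the form of the guarantee, and we add the requirement that smaller supports be found without extra indices.

Quadratic lower bounds based on rank are familiar for incoherent matrices and for deterministic frequency estimation [Alo09, Gan08, NNW14]. They do not apply directly, because success of OMP does not bound the coherence. For instance, unit vectors with a common inner product $\rho\in(0,1)$ satisfy (2.1) for every $S$, even when $\rho$ is close to one. Lemma 11 supplies a substitute for incoherence.

Lower bounds in terms of $\delta$ are known for $\ell_2/\ell_2$ recovery [GNP+13] and for dimension reduction [JW13]. We know of no earlier tradeoff between measurements and seed length for OMP.

### 4.2. Decoys

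We work with the first $q=m^2$ columns. A probability distribution on pairs $(k,\sigma)\in([q]\setminus\{j\})\times\{\pm1\}$ is a *decoy for column $j$ with strength $\tau$* if
$$\mathbb E\,[\sigma\varphi_k]=\tau\varphi_j .\tag{4.1}$$
Sampling from the coefficients of a linear combination is Maurey's empirical method [Pis81]. We need a version that stays close to the uniform distribution.

**Lemma 9.** *Let $\tau\ge1/m$, and suppose that a matrix with $q=m^2$ columns has rank at most $r$, where $r\le1/(4\tau^2)$. For at least half of the indices $j$, there is a decoy for column $j$ with strength $\tau$. Its density $D$ with respect to the uniform distribution on pairs satisfies*
$$\mathbb E_{\rm unif}\,D^2\le1+8r\tau^2 .$$

*Proof.* Let $P$ be the orthogonal projector onto the row space. Its trace is at most $r\le q/4$, so at least half of the indices satisfy $P_{jj}\le2r/q\le1/2$. For such an index, define
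$$c=e_j-\frac{(I-P)e_j}{1-P_{jj}} .$$
Then $c_j=0$ and $\sum_kc_k\varphi_k=\varphi_j$. Moreover,
$$\|c\|_2^2=\frac{P_{jj}}{1-P_{jj}}\le\frac{4r}q,\qquad \tau\|c\|_1\le2\tau\sqrt r\le1 .$$
Give the pair $(k,\sigma)$ the probability
$$\tau\max\{\sigma c_k,0\}+\frac{1-\tau\|c\|_1}{2(q-1)} .$$
These numbers sum to one, and (4.1) holds. The density has mean one, and it differs by a constant from $2(q-1)\tau\max\{\sigma c_k,0\}$. Its variance is therefore at most $2(q-1)\tau^2\|c\|_2^2\le8r\tau^2$. ∎

### 4.3. From One Matrix to an Ensemble

Fix a length $n\le m$. A *challenge* consists of an index $j\in[q]$ and pairs $(k_1,\sigma_1),\dots,(k_n,\sigma_n)$ with each $k_i\in[q]\setminus\{j\}$. Suppose that a measurable rule declares whether a given matrix passes or fails a given challenge.

**Proposition 10.** *Assume (1.1), and let $\tau\ge1/m$. Suppose that a $b$-bit ensemble with $N\ge m$ rows has two properties.*

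*(T1) Each fixed challenge is failed with probability at most $3\delta$.*

*(T2) Fix any matrix in the ensemble, any $j\in[q]$, and any decoy for column $j$ with strength $\tau$. If the $n$ pairs are drawn independently from the decoy, then the matrix passes with probability at most $1/4$.*

*Then*
$$N\ \ge\ \frac{\mathcal N}{44\,(m\tau)^2}.$$

*Proof.* We bound the two terms of $\mathcal N$ separately.

*The seed length.* Suppose that $b$ is finite. By (T1), no challenge is failed by more than $F=\lfloor3\delta2^b\rfloor$ matrices in the list. Set $M=\min\{2^b,2F+1\}$. Since $F\le2^b/2$, we have $3M/4>F$.

Stack the first $q$ columns of $M$ matrices from the list. The stack has rank at most $MN$. If $MN\le1/(4\tau^2)$, then Lemma 9 provides a decoy for the stack, which is a decoy for each of the $M$ matrices. By (T2), a challenge drawn from it is failed by at least $3M/4>F$ of them on average. This is impossible. Hence
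$$N>\frac1{4\tau^2(1+6\delta2^b)}\ \ge\ \frac1{28(m\tau)^2}\,\min\Bigl\{m^2,\ \frac{m^2}{\delta2^b}\Bigr\}.\tag{4.2}$$
When $b=\infty$, the last expression is zero and there is nothing to prove.

*The failure probability.* We claim that
$$N\ \ge\ \frac1{16(m\tau)^2}\,\min\{m^2,\ m\ln(1/\delta)\}.\tag{4.3}$$
This is clear if $N>1/(4\tau^2)$. It is also clear if $\delta>1/121$, because $N\ge m$ and $m\tau\ge1$. Assume that neither case occurs.

Fix a matrix in the ensemble and an index $j$ supplied by Lemma 9 with $r=N$. Let $\pi_j$ be the probability that the matrix fails when the $n$ pairs are uniform. Under the decoy, it fails with probability at least $3/4$. The Cauchy–Schwarz inequality gives
$$(3/4)^2\le\pi_j\,(\mathbb E_{\rm unif}D^2)^n\le\pi_j\,\mathrm e^{8mN\tau^2}.$$
At least half of the indices qualify, so
$$\mathbb P\{\text{the matrix fails a uniformly random challenge}\}\ \ge\ \tfrac9{32}\,\mathrm e^{-8mN\tau^2}.\tag{4.4}$$
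The uniform distribution on challenges does not depend on the matrix. Average (4.4) over the ensemble and apply (T1) to reach $\delta\ge\frac1{11}\mathrm e^{-8mN\tau^2}$. Since $\delta\le1/121$, it follows that $8mN\tau^2\ge\frac12\ln(1/\delta)$. This proves (4.3).

Finally, $\mathcal N$ is at most the sum of the minima in (4.2) and (4.3). ∎

### 4.4. Proof of Theorem 2

In this subsection the columns have unit norm. Fix an index $j$. When $\varphi_j$ lies outside the range of $\Phi_T$, define
$$\theta_T\ \overset{\rm def}{=}\ \frac{P_T^\perp\varphi_j}{\|P_T^\perp\varphi_j\|_2^2}.$$
The number $\langle\theta_T,y\rangle$ is the coefficient of $\varphi_j$ in the least-squares fit of $y$ by the columns in $T\cup\{j\}$. In particular, $\langle\theta_T,\varphi_j\rangle=1$.

Condition (2.1) limits how much $\varphi_j$ draws on other columns. The key observation is that it also limits how much the other columns draw on $\varphi_j$, no matter how badly conditioned they are.

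**Lemma 11.** *Suppose that $\Phi$ serves $S\cup\{j\}$, where $j\notin S$. Then*
$$|\langle\theta_S,\varphi_k\rangle|\le1\quad\text{for all }k\in[d],\qquad\text{and}\qquad\sum\nolimits_{k\in S}\bigl|\langle\theta_{S\setminus\{k\}},\varphi_k\rangle\bigr|\le2 .$$

*Proof.* For $k\notin S\cup\{j\}$, the first inequality follows from (2.1) applied to $S\cup\{j\}$. For the remaining $k$, the inner product is zero or one.

Let $G$ be the Gram matrix of the columns in $S\cup\{j\}$, and put $H=G^{-1}$. When column $k$ is fitted by the other columns in this set, the coefficient of column $i$ is $-H_{ik}/H_{kk}$ and the squared error is $1/H_{kk}$. Thus (2.1), applied to $S$ and $j$, gives $\sum_{k\in S}|H_{jk}|\le H_{jj}$. Since $G_{jj}=1$,
$$1=(HG)_{jj}=H_{jj}+\sum_{k\in S}H_{jk}G_{kj}\ \ge\ \sum_{k\in S}|H_{jk}|\,(1-|G_{jk}|).$$
The error in fitting $\varphi_k$ is no larger than the error obtained from $\varphi_j$ alone, so
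$$1/H_{kk}\le1-G_{jk}^2\le2(1-|G_{jk}|).$$
Combining the two displays yields $\sum_{k\in S}|H_{jk}|/H_{kk}\le2$. The terms of this sum are the numbers $|\langle\theta_{S\setminus\{k\}},\varphi_k\rangle|$. ∎

A decoy forces each new sample to draw on $\varphi_j$ by at least $\tau$ on average. Lemma 11 allows only $2/t$ on average after $t$ samples. The next lemma turns this conflict into a failure rate.

**Lemma 12.** *Let $0<\tau\le1$ and $n<m$. Draw $(k_1,\sigma_1),\dots,(k_n,\sigma_n)$ independently from a decoy for column $j$ with strength $\tau$. Then*
$$\mathbb P\bigl\{\Phi\text{ serves }\{j,k_1,\dots,k_n\}\bigr\}\le\mathrm e^{2-n\tau/2}.$$

*Proof.* Let $T_t=\{k_1,\dots,k_t\}$. Let $E_t$ be the event that $\Phi$ serves $T_t\cup\{j\}$, and write $g_t=\mathbb P(E_t)$. These events decrease with $t$. On $E_{t-1}$, define
$$Z_t=|\langle\theta_{T_{t-1}},\varphi_{k_t}\rangle| .$$
Lemma 11 gives $Z_t\le1$. Condition on the first $t-1$ samples and use (4.1) to obtain
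$$\mathbb E[Z_t;\,E_{t-1}]\ \ge\ \mathbb E\bigl[\sigma_t\langle\theta_{T_{t-1}},\varphi_{k_t}\rangle;\,E_{t-1}\bigr]=\tau g_{t-1}.$$

On $E_t$, form the $t$ versions of $Z_t$ in which each of the first $t$ samples takes its turn as the last one. A version is zero if its last index also occurs among the other samples. The remaining versions are distinct terms of the sum in Lemma 11 with $S=T_t$. So the $t$ versions sum to at most two. The event $E_t$ is symmetric in the samples, and exchangeability gives
$$\mathbb E[Z_t;\,E_t]\le(2/t)\,g_t .$$

Split $E_{t-1}$ into $E_t$ and $E_{t-1}\setminus E_t$. We find that
$$\tau g_{t-1}\le(2/t)\,g_t+(g_{t-1}-g_t).$$
For $t\ge4/\tau$, this rearranges to
$$g_t\le\frac{1-\tau}{1-\tau/2}\,g_{t-1}\le\mathrm e^{-\tau/2}g_{t-1}.$$
At least $n-4/\tau$ integers lie in $[4/\tau,n]$, which completes the proof. ∎

We can now finish. If $m<8$, then $N\ge m\ge\mathcal N/8$. Otherwise, take $n=m-1$ and $\tau=7/(m-1)$, so that $1\le m\tau\le8$. Declare that a matrix passes a challenge if it serves $\{j,k_1,\dots,k_n\}$.

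Property (T1) follows from the hypothesis on the ensemble. Property (T2) follows from Lemma 12, because $\mathrm e^{-3/2}<1/4$. Proposition 10 gives $N\ge\mathcal N/2816$.

For the last assertion of the theorem, note that $\mathrm e^{-m}\le\delta\le1/d$ implies
$$\mathcal N\ge m\ln(1/\delta)\ge\tfrac12m\ln(d/\delta).$$
Theorem 7 supplies the matching upper bound when $2^b\ge m/\delta$. ∎

## 5. The Lower Bound for a Fixed Signal

The signals that witness a violation of (2.1) depend on the matrix. To prove Theorem 3, we need a single signal that defeats many matrices.

A signal sampled directly from a decoy need not work, because a direction shared by many columns can drown out the decoy. We therefore add a second group of samples with very large coefficients. OMP selects these first, and its own projection step removes the shared directions.

### 5.1. Two Preliminary Facts

The first fact is a standard estimate from the analysis of column sampling; compare [Bac13, AM15].

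**Lemma 13.** *Let $\varphi$ be a random vector of norm at most one in a space $V$ of dimension at most $q$. Draw $t$ independent copies, and let $0<\lambda\le1$. Except with probability $q\,\mathrm e^{-t\lambda/16}$, every $y\in V$ that is orthogonal to all the copies satisfies*
$$\mathbb E\,\langle y,\varphi\rangle^2\le\lambda\|y\|_2^2 ,$$
*where the expectation is over a fresh copy of $\varphi$.*

*Proof.* Put $\Sigma=\mathbb E\,\varphi\varphi^{\rm T}$ and $W=(\Sigma+\lambda I)^{-1/2}$. The positive semidefinite matrix $X=W(\varphi\varphi^{\rm T}+\lambda I)W$ has mean $I$ and norm at most $B=2/\lambda$.

The matrix Chernoff inequality [Tro12, Thm. 1.1] implies that the average of $t$ independent copies of such a matrix dominates $I/2$, except with probability $q\,\mathrm e^{-t/(8B)}$. Equivalently, the empirical second moment $\widehat\Sigma$ satisfies
$$\widehat\Sigma+\lambda I\succeq\tfrac12(\Sigma+\lambda I).$$
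Apply this relation to a vector $y$ with $\widehat\Sigma y=0$. ∎

**Lemma 14.** *Suppose that OMP identifies a signal $u$ with support $T$, and let $x\in\mathbb R^d$. For all sufficiently large $M$, every run of OMP on $\Phi(Mu+x)$ selects $T$ in its first $|T|$ iterations.*

*Proof.* We may replace $Mu+x$ by $u+x/M$. There are finitely many sets $\Lambda$. When $M$ is large, for each of them, every maximizer of $|\langle\varphi_i,P_\Lambda^\perp\Phi(u+x/M)\rangle|$ also maximizes $|\langle\varphi_i,P_\Lambda^\perp\Phi u\rangle|$. By induction, each run on the perturbed data begins with a sequence of selections that is legitimate for $u$. ∎

### 5.2. Proof of Theorem 3

Rescale each nonzero matrix so that its longest column has norm one. This changes neither OMP nor (1.2).

Put $\ell=\ln(24m^2)$ and $\mathrm C_0=46080$. If $m<\mathrm C_0\alpha^{-4}\ell^2$, then $\alpha^8\mathcal N/\ell^4<\mathrm C_0^2$ and the lower bound is trivial. Otherwise, set
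$$t=\lfloor m/2\rfloor,\qquad \lambda=\frac{16\ell}t,\qquad h=\Bigl\lfloor\frac{\alpha^2}{48\lambda}\Bigr\rfloor,\qquad\tau=\frac{10\ell}{\alpha^2h}.$$
Since $t\ge m/3$, we have $\lambda\le1$ and $\alpha^2m/(4608\,\ell)\le h\le t$. Consequently,
$$1\le m\tau\le\mathrm C_0\,\alpha^{-4}\ell^2 .\tag{5.1}$$

Use challenges of length $n=t+h\le m$. To each challenge, associate
$$T=\{k_1,\dots,k_t\},\qquad u=\sum_{k\in T}e_k,\qquad x=\sum_{i=t+1}^{t+h}\sigma_ie_{k_i}.$$
A matrix passes if all of the following hold:

(a) OMP identifies $u$;

(b) $\|P_T^\perp\varphi_j\|_2\ge\alpha$;

(c) OMP identifies $Mu+x$ for infinitely many positive integers $M$.

*Verification of (T1).* All the signals involved are $m$-sparse, so (a) fails with probability at most $\delta$. Inequality (1.2) for the signal $u+e_j$ implies (b), so (b) also fails with probability at most $\delta$. If (c) fails, then OMP fails on $Mu+x$ for all large $M$. By Fatou's lemma, this event has probability at most $\delta$.

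*Verification of (T2).* Fix a matrix and a decoy for column $j$ with strength $\tau$, and draw the pairs from the decoy. Write $a_i=P_T^\perp\varphi_i$.

Apply Lemma 13 in the span of the first $q$ columns. Except with probability $m^2\mathrm e^{-\ell}=1/24$, the set $T$ satisfies
$$\mathbb E\,\langle a_i,a_k\rangle^2=\mathbb E\,\langle a_i,\varphi_k\rangle^2\le\lambda\|a_i\|_2^2\qquad\text{for all }i\in[q],\tag{5.2}$$
where $k$ is a fresh sample from the decoy. Condition on a set $T$ for which (5.2), (a) and (b) hold. It suffices to show that (c) then has probability at most $1/6$.

The last $h$ samples are independent of $T$. By (5.2) and Markov's inequality, we have
$$|\langle a_j,a_{k_i}\rangle|\le\tfrac12\|a_j\|_2^2\qquad\text{for }t<i\le t+h\tag{5.3}$$
except with probability $4h\lambda/\|a_j\|_2^2\le4h\lambda/\alpha^2\le1/12$.

Next, let $r=P_T^\perp\Phi x$, and fix $i\in[q]$. The correlation $\langle\varphi_i,r\rangle$ is a sum of $h$ independent copies of $\sigma\langle a_i,a_k\rangle$. Each copy has magnitude at most one. By (4.1), its mean is $\tau\langle a_i,a_j\rangle$. By (5.2), the total variance is at most $h\lambda\le1$.

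Bernstein's inequality bounds the probability of a deviation of size $y\ge3$ by
$$2\exp\bigl(-y^2/(2+4y/3)\bigr)\le2\mathrm e^{-y/2}.$$
Choose $y=2\ell$ and take a union bound. Except with probability $1/12$,
$$\bigl|\langle\varphi_i,r\rangle-h\tau\langle a_i,a_j\rangle\bigr|\le2\ell\qquad\text{for all }i\in[q].\tag{5.4}$$

Suppose that (5.3) and (5.4) hold. Put $K=h\tau\|a_j\|_2^2$, and note that $K\ge10\ell$ by (b). For $t<i\le t+h$,
$$\langle\varphi_j,r\rangle\ \ge\ K-2\ell\ >\ K/2+2\ell\ \ge\ |\langle\varphi_{k_i},r\rangle| .$$
The columns in $T$ are orthogonal to $r$. Thus column $j$, which is outside the support of $Mu+x$, has a larger correlation with $r$ than every column in that support.

For large $M$, Lemma 14 shows that OMP begins by selecting $T$ and arrives at the residual $r$. Since $r\ne0$, part of the support remains to be found, and the next selection is wrong. So (c) fails. Altogether, the matrix passes with probability at most $1/24+1/12+1/12<1/4$.

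Proposition 10 and (5.1) now give $N\ge\mathrm c\,\alpha^8\mathcal N/\ln^4m$. The upper bound was proved in Section 3.2. ∎

## 6. Discussion

We first use the same estimates to settle how far one matrix can be reused. Then we describe the limits of the results and their relation to convex methods.

### 6.1. Amortization

Tropp and Gilbert suggest spreading the cost of one random matrix over many signals. One might hope to do better by designing the matrix after the collection is known. For collections of supports, this gains at most a constant factor in the worst case, once the collection is large. The statement resembles the optimality theorem for the Johnson–Lindenstrauss lemma [LN17].

**Corollary 15.** *Let $m\ge2$ and $d\ge m^2$. Let $B$ be an integer with $m^{\mathrm C}\le B\le\mathrm e^m$. There is a family of at most $B$ index sets, each of size at most $m$, such that every matrix with unit-norm columns that serves them all has more than $m\ln B/1024$ rows. Conversely, every family of that size is served by some matrix with unit-norm columns and $\mathrm O(m\ln(dB))$ rows.*

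*Proof.* For the converse, use one random matrix from the proof of Theorem 7 with $R=\lceil3\ln(2dB)\rceil$, and take a union bound.

For the lower bound, the range of $B$ is empty unless $m\ge8$. By Proposition 5, we may discard all but the first $m^2$ columns. By adding zero rows, it suffices to rule out $N=\lfloor m\ln B/1024\rfloor$.

Use the challenges of Section 4.4, for which $m\tau\le8$. Then $N\le1/(4\tau^2)$. The derivation of (4.4) uses only this inequality and (T2). It shows that each matrix fails a uniform challenge with probability at least $\frac14\mathrm e^{-512N/m}\ge\frac14B^{-1/2}$.

By Proposition 5, the challenges that a matrix passes are determined by the signs of the polynomials
$$\det G_S\qquad\text{and}\qquad\det G_S-\varepsilon^{\rm T}\operatorname{adj}(G_S)\,\Phi_S^{\rm T}\varphi_j .$$
Here $G_S=\Phi_S^{\rm T}\Phi_S$, $|S|\le m$, $j\notin S$, and $\varepsilon\in\{\pm1\}^S$. These are $m^{\mathrm O(m)}$ polynomials of degree at most $2m$ in at most $m^4$ variables.

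Warren's theorem [War68, Alo95] bounds the number of sign patterns, zeros included, of $J$ polynomials of degree at most $\Delta$ in $\nu$ variables by $(\mathrm C\Delta J)^\nu$. So there are at most $\exp(\mathrm O(m^5\ln m))$ possibilities for the set of challenges passed.

Draw $B$ independent uniform challenges. Each possibility contains all of them with probability at most $\mathrm e^{-\sqrt B/4}$. For $B\ge m^{\mathrm C}$, a union bound produces a family that no matrix passes in full. ∎

### 6.2. Remaining Gaps

Outside the range stated in Theorem 2, the two bounds there differ by as much as $\ln d$. Theorem 3 loses a further factor of $\ln^4m$. Its proof needs (1.2), and we do not know whether an ill-conditioned ensemble can beat the law for a fixed signal. Both lower bounds assume $d\ge m^2$.

The exact exchange rate is attained only by the nonconstructive ensembles of Theorem 7. The explicit ensembles spend a constant multiple of the necessary number of bits, plus $\mathrm O(\ln\ln d)$, and they lose a small power in the number of rows.

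### 6.3. Additional Iterations

Our lower bounds concern recovery without wrong selections. If OMP may run for $30m$ iterations, then one matrix with $\mathrm O(m\ln d)$ rows recovers every $m$-sparse signal [Zha11]; see also [WS16]. The law above therefore measures the price of being able to trust each index as it is selected.

### 6.4. Convex Relaxation

Basis Pursuit recovers all $m$-sparse signals from one suitable matrix with $\mathrm O(m\ln d)$ rows [CT05]. In our model, it needs no random bits.

The situation is different for variable selection by $\ell_1$-penalized least squares. Inequality (2.1) is the irrepresentable condition of that theory, imposed for every sign pattern [Tro06, ZY06]. Theorem 2 thus also gives the cost of a randomized, normalized design that meets this condition on all subsets of a prescribed set.

### 6.5. Conclusions

The quadratic guarantee for incoherent matrices and the nearly linear guarantee for random matrices are two ends of one curve. Under the hypotheses of Theorems 2 and 3, and up to logarithmic factors, each random bit moves along that curve by a factor of two. About $\log_2(m/\delta)$ bits reach the end, and further randomness does not improve the dependence on the failure probability.
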